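# Minimax-Optimal Reinforcement Learning under Locally Bounded Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-based reinforcement learning (RL) represents Bellman backups in a function class that is rarely exact. Li and Yang (2023) showed that the error need only be *locally bounded*: small in its first four moments under the state-action distribution of every policy. For eluder dimension $d$, horizon $H$, $K$ episodes and error level $\zeta$, their regret bound is $\widetilde O(d\sqrt{H^3K}+\sqrt{dH^3}\,K\zeta)$, with log-covering numbers suppressed.

We reduce the regret in the same setting to
$$\widetilde O\big(H\sqrt{dLK}+\sqrt d\,HK\zeta\big)$$
plus a lower-order term, where $L$ is the log-covering number of the class. Both displayed terms match lower bounds. Our algorithm needs only the second moment of the error and does not know $\zeta$. If only a $p$-th moment is bounded, with $1\le p<2$, the second term becomes $d^{1/p}HK\zeta$. The result improves on known bounds even when $\zeta=0$: for time-homogeneous linear MDPs with $D$ features it gives the optimal leading term $DH\sqrt K$. The guarantee is statistical, and the algorithm is not computationally efficient.

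## 1 Introduction

An RL agent in a large state space must generalize, usually by fitting value functions from a restricted class. The errors of that class accumulate over the horizon and can also misdirect exploration. It is therefore important to know how much regret a given amount of misspecification must cause.

Early guarantees required a small error at every state-action pair (Jin et al., 2020; Wang et al., 2020). Li and Yang (2023) relaxed this for general function classes in time-homogeneous MDPs. They allow large errors on pairs that no policy visits often, and prove a regret bound of the form $\mathrm{poly}(dH)(\sqrt K+K\zeta)$.

The right polynomial has remained unknown, even for exactly specified linear MDPs. Variance-aware methods treat the $H$ steps as separate regression problems and pay $H^{3/2}\sqrt K$. Zhang et al. (2024) share data between steps and remove the extra $\sqrt H$, at the cost of a large power of the dimension. This leaves the following question: *can one value-based algorithm attain the optimal dependence on dimension, horizon and misspecification simultaneously?*

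We answer it affirmatively with an algorithm called **Dyadic-UCB**. The table lists leading terms for per-step rewards in $[0,1]$.

| Work | Class | Misspecification | Regret |
|---|---|---|---|
| Li and Yang (2023) | general | local, four moments | $d\sqrt{H^3K}+\sqrt{dH^3}K\zeta$ (covering terms suppressed) |
| Agarwal et al. (2023a); Zhao et al. (2024) | general | none | $\sqrt{dLH^3K}$ |
| He et al. (2023); Zhao et al. (2026) | linear | none | $D\sqrt{H^3K}$ |
| Zhang et al. (2024) | linear | none | $D^{5.5}H\sqrt K$ |
| **Theorems 1 and 3** | general | local, second moment | $H\sqrt{dLK}+\sqrt dHK\zeta$ |
| **Remark 2** | linear | none | $DH\sqrt K$ |

The main idea is to regress on increments of the value function across horizons. The optimal values with $m$ and $m-\ell$ steps to go differ by at most $\ell$, and each value function is a sum of $O(\log H)$ increments of dyadic length. There are at most $H/\ell$ increments of length $\ell$. We prove that their variances, summed over the steps at which they are used, total $O(H\ell)$. By Cauchy–Schwarz, each length then contributes a factor $\sqrt{(H/\ell)\cdot H\ell}=H$ to the regret.

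The same decomposition controls misspecification. A local bound averages over the episode, so each of $H$ regression targets could concentrate its error on the one step where it is used. Our increments are rescaled before fitting, and their errors enter with weights that sum to $O(\log H)$.

## 2 Related work

**Misspecified bandits.** A uniform error $\zeta$ can be amplified by $\sqrt d$ (Du et al., 2020; Lattimore et al., 2020). Foster et al. (2020) adapt to an unknown mean-square error. Liu et al. (2024) determine the cost of corruption in linear bandits. Ye et al. (2023) show, for nonlinear bandits and MDPs, that a known cumulative corruption costs a factor $d$, which is analogous to our case $p=1$. Wei et al. (2022) handle unknown corruption by model selection.

**RL with function approximation.** For linear classes, Zanette et al. (2020) obtain a $\sqrt d\,HK\zeta$ term under uniform error. Vial et al. (2022) adapt to an unknown uniform error, and Agarwal et al. (2023b) allow an average error.

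The $H^{3/2}$ rates in the second and third rows of the table also cover time-inhomogeneous MDPs, where they are optimal. The second row uses a weighted version of the eluder dimension. Zhang et al. (2024) bound only the total reward of an episode, which is more general than our normalization. Model-based methods already attain the optimal horizon dependence (Zhou and Gu, 2022; Huang et al., 2024), but they require a small class of transition kernels.

**Techniques we build on.** A dyadic decomposition of value iterates appears in the recent preprint arXiv:2612.20059, which studies model-free sample complexity in tabular MDPs. Our indexing is that of Fenwick (1994). Zhang et al. (2024) bound the variance of a value function at steps other than its own.

Clipped test functions are due to Zhang et al. (2021), and Wei et al. (2022) used them against corruption. Our sign tests are Scheffé tests (Devroye and Lugosi, 2001). Optimism at the initial state follows Zanette et al. (2020) and Jin et al. (2021). The exploration stage is in the spirit of Chen et al. (2022). Kitamura et al. (2023) also estimate variances in a preliminary phase.

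## 3 Preliminary

### 3.1 Episodic RL

We use the model of Li and Yang (2023). An MDP has states $\mathcal S$, finitely many actions $\mathcal A$, horizon $H$ and a fixed initial state $s_1$. The kernel $\mathbb P$ and the deterministic reward $r:\mathcal S\times\mathcal A\to[0,1]$ are unknown and do not depend on the step. Write $x=(s,a)$ and, for $U:\mathcal S\to\mathbb R$,
$$\mathbb BU=r+\mathbb PU,\qquad \mathbb VU=\mathbb PU^2-(\mathbb PU)^2 .$$
Let $W_m^*$ be the optimal value with $m$ steps to go, so $W_0^*=0$ and $W^*_{m+1}=\max_a\mathbb BW_m^*(\cdot,a)$. Since $r\in[0,1]$,
$$W_m^*\le W_{m+1}^*\le W_m^*+1. \tag{1}$$
Policies may be randomized and history-dependent. Let $V^\pi$ be the expected return of $\pi$, and let $V^*=W_H^*(s_1)$. The regret is $\sum_{k=1}^K(V^*-V^{\pi_k})$.

### 3.2 Function approximation

The learner is given a class $\mathcal F$ of functions $\mathcal S\times\mathcal A\to[0,H+1]$. Errors are measured by the seminorms
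$$\|u\|_p=\sup_\pi\Big(\frac1H\,\mathbb E^\pi\sum_{h=1}^H|u(x_h)|^p\Big)^{1/p}.$$
By dynamic programming, restricting the supremum to deterministic Markov policies does not change it.

**Notation.** All functions are assumed measurable. Let $T=HK$ and $\kappa=2+\lceil\log_2(2HT)\rceil$. For $l\le u$, $\mathrm{clip}(z;l,u)$ is the median of $z,l,u$, and $[z]_\tau=\mathrm{clip}(z;-\tau,\tau)$. The symbols $\lesssim$ and $\widetilde O$ hide absolute constants and fixed powers of $\kappa$. For linear classes they also hide $\log D$.

## 4 A Robust RL Algorithm with General Function Approximation

The algorithm works with a finite cover $\mathcal G\subseteq\mathcal F$ of size $\mathcal N$ and with the eluder dimension $d$, both specified in Section 5. It receives a number of episodes $n\le K$ and an accuracy $\varepsilon$. Put $\iota=C_0\kappa^2\log(2\mathcal NT/\delta)$, where $C_0$ is a large absolute constant and $\delta\in(0,1)$ is the failure probability.

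### 4.1 Dyadic value iteration

For $m\ge1$, let $\ell_m$ be the largest power of two dividing $m$. Put $m^-=m-\ell_m$ and $c_m=\ell_m/H$, and let $C(m)=\{m,m^-,m^{--},\dots\}\setminus\{0\}$. For example, $C(13)=\{13,12,8\}$. Set $C(0)=\emptyset$ and $c_0=1$. Binary expansion gives
$$\sum_{j\in C(m)}c_j=\frac mH,\qquad j\in C(m)\iff j\le m<j+\ell_j\quad(j\ge1),\qquad \sum_{j=0}^{H-1}c_j\le\kappa. \tag{2}$$
The last bound holds because at most $H/\ell$ indices have $\ell_j=\ell$.

A *candidate* is a tuple $\mathbf f=(f_0,\dots,f_{H-1})\in\mathcal G^H$. Starting from $W_0=U_0=0$, it defines, for $m=1,\dots,H$,
$$
\begin{aligned}
Q_m&=\Big(1-\frac{m-1}H\Big)f_0+\sum_{j\in C(m-1)}c_jf_j,\\
W_m&=\mathrm{clip}\big(\max_aQ_m(\cdot,a);\ W_{m^-},\ W_{m^-}+\ell_m\big),\\
U_m&=(W_m-W_{m^-})/c_m .
\end{aligned}\tag{3}
$$
The rescaled increment $U_j$ takes values in $[0,H]$ and depends only on $f_0,\dots,f_{j-1}$. The function $f_j$ is meant to approximate $\mathbb BU_j$. We add a superscript $\mathbf f$ when needed.

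The policy $\pi^{\mathbf f}$ keeps a counter $m$, initially $H$. At step $h$ it does the following.

1. While $m\ge1$ and $\max_aQ_m(s_h,a)<W_{m^-}(s_h)$, replace $m$ by $m^-$. This leaves $W_m(s_h)$ unchanged. Call the resulting counter $m_h$.
2. If $m_h\ge1$, play an action maximizing $Q_{m_h}(s_h,\cdot)$ and decrease the counter by one. Otherwise play any fixed action.

Thus $m_h\le H-h+1$. An index $j$ is *active* at step $h$ if $m_h\ge1$ and $j\in C(m_h-1)\cup\{0\}$. Let $I_j$ be the set of steps at which $j$ is active. By (2), $I_j$ is an interval, and whether $h\in I_j$ is known before $s_{h+1}$ is drawn.

### 4.2 Exploration stage

The first $n_0=\lceil d^4H^5\iota\rceil$ episodes produce rough variance estimates. For an observed transition $(x_i,r_i,s_i')$, let $y_i^U=r_i+U(s_i')$. Summing over the transitions collected so far in this stage, define
$$\mathrm{Conf}(U)=\Big\{f\in\mathcal G:\ \sum_i\mathrm{sgn}\big(f(x_i)-f'(x_i)\big)\big(f(x_i)-y_i^U\big)\le\beta\ \text{ for all }f'\in\mathcal G\Big\},$$
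where $\beta=2\sqrt{n_0H^3\iota}+2n_0H\varepsilon+8H^2\iota$.

Given $g\in\mathcal G-\mathcal G$ and $e_0,\dots,e_H\in\mathcal G$, put
$$\widetilde Q_h=\frac{|g|}{2H}+e_h-e_0,\qquad J_h=\mathrm{clip}\big(\max_a\widetilde Q_h(\cdot,a);0,H\big),\qquad J_{H+1}=0.$$
In each episode the learner solves
$$\max\ J_1(s_1)\quad\text{subject to}\quad\sum_i|g(x_i)|\le2\beta,\quad e_0\in\mathrm{Conf}(0),\quad e_h\in\mathrm{Conf}(J_{h+1})\ \ (1\le h\le H), \tag{4}$$
and acts greedily with respect to $\widetilde Q_h$.

At the end of the stage the sets $\mathrm{Conf}(U)$ are frozen. Let
$$\mathcal C_0=\{\mathbf f:\ f_j\in\mathrm{Conf}(U_j^{\mathbf f})\text{ for }0\le j<H\}.$$
Choose any $\bar{\mathbf f}\in\mathcal C_0$, with increments $\bar U_j$, and any $\bar g_j\in\mathrm{Conf}(\bar U_j^2/H)$. Define
$$\widehat\sigma_j^2=\mathrm{clip}\big(H(\bar g_j-\bar f_0)-(\bar f_j-\bar f_0)^2;\ 0,\ H^2\big).$$
Let $v_j(x)$ be the smallest of $1,2,4,\dots$ that is at least $\widehat\sigma_j^2(x)$. It takes at most $\kappa$ values.

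### 4.3 Optimistic stage

Let $Z_{j,v}$ contain the transitions of this stage at which $j$ was active and $v_j(x)=v$. Let $\Theta=\{2^i\varepsilon:i=0,1,\dots\}\cap(0,2H]$, and set
$$\eta=300\kappa\Big(\frac1{dH}+dH^2\varepsilon\Big),\quad \gamma=24\kappa H^3\eta,\quad \Gamma=2n\gamma+4H^3\iota,\quad b=2\sqrt{\Gamma\iota}+\frac{4nH\varepsilon}d+17H^2\iota .$$
A candidate $\mathbf f\in\mathcal C_0$ *survives* if, for all $j$, $v$, $\tau\in\Theta$ and $f'\in\mathcal G$, the function $w=[f_j-f']_\tau$ satisfies
$$\sum_{i\in Z_{j,v}}w(x_i)\big(f_j(x_i)-y_i^{U_j}\big)\le\frac14\sum_{i\in Z_{j,v}}w(x_i)^2+8v\iota+\tau b. \tag{5}$$

> **Algorithm 1: Dyadic-UCB$(n,\varepsilon)$**
>
> 1. Run the exploration stage for $\min\{n,n_0\}$ episodes, then form $\mathcal C_0$ and the functions $v_j$.
> 2. In each remaining episode $k$, choose a survivor $\mathbf f^k$ with the largest $W_H(s_1)$. Execute $\pi^{\mathbf f^k}$ and update the sets $Z_{j,v}$.
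>
> *Short version, used when $d^4H^6\iota>\sqrt{d\iota H^3K}$:* skip the exploration stage and take $\mathcal C_0=\mathcal G^H$, $\widehat\sigma_j^2\equiv H^2$ and $\Gamma=0$.

If a choice is ever infeasible, the algorithm drops the constraints on that choice.

## 5 Theoretical Analysis

**Definition 1** (Eluder dimension; Russo and Van Roy, 2013). A point $x$ is $\tau$-independent of $x_1,\dots,x_t$ if some $g\in\mathcal F-\mathcal F$ has $\sum_ig(x_i)^2\le\tau^2$ and $|g(x)|>\tau$. The number $\dim_E(\mathcal F,\alpha)$ is the greatest length of a sequence whose points are each $\tau$-independent of their predecessors, for some common $\tau\ge\alpha$. We write $d=\max\{1,\dim_E(\mathcal F,1/T)\}$.

### 5.1 Regret bound of Dyadic-UCB

**Assumption 1** (Cover). The class $\mathcal F$ has a $1/T$-cover $\mathcal G\subseteq\mathcal F$ in the supremum norm, of size $\mathcal N$. We write $L=\log(2\mathcal N/\delta)$.

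**Assumption 2** (Locally bounded misspecification). For every $U:\mathcal S\to[0,H]$, some $f\in\mathcal F$ satisfies $\|f-\mathbb BU\|_p\le\zeta$.

Li and Yang (2023) impose Assumption 2 for $p=1,2,3,4$ together. They also require a cover of $\mathcal S\times\mathcal A$.

**Theorem 1** (Known misspecification). *Let Assumptions 1 and 2 hold with some $p\in[1,2]$, and put $\varepsilon^*=d^{1/p}(\zeta+1/T)$. With probability at least $1-\delta$, the regret of Dyadic-UCB$(K,\varepsilon^*)$ is*
$$\widetilde O\Big(H\sqrt{dLK}+d^{1/p}HK\zeta+\min\big\{d^4H^6L,\ \sqrt{dLH^3K}\big\}\Big). \tag{6}$$

The proof is in Appendix A.

**Remark 1.** Under the assumptions of Li and Yang we may take $p=2$. For every $K$, (6) then saves $\sqrt d$ in their statistical term and $\sqrt H$ in their misspecification term. Once $K\ge d^7H^{10}L$, the first saving becomes $\sqrt{dH}$.

Lower moments help when errors are rare. Suppose the error is at most one on a set that every policy visits with frequency at most $\alpha$, and is zero elsewhere. Taking $p=1$ reduces the misspecification cost per episode from $\sqrt{dH^3}\alpha^{1/4}$ to $dH\alpha$.

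**Remark 2** (Linear MDPs). Under the usual normalization of a linear MDP, every $\mathbb BU$ is linear in $D$ features of norm at most one, with a coefficient vector of norm at most $2H\sqrt D$. Let $\mathcal F$ consist of all such linear functions with values in $[0,H+1]$. Then $d$ and $\log\mathcal N$ are $\widetilde O(D)$, by Lemma 9 and a volume bound. For $\delta=1/T$, the regret is $\widetilde O(DH\sqrt K+D^5H^6)$.

### 5.2 Lower bound

**Theorem 2.** *Let $H\ge2$, let $q,D$ be integers with $1\le q\le D/2$ and $K\ge qD$, and let $\zeta\in[0,1]$. There are a class with $d=\widetilde O(D)$ and $\log\mathcal N=\widetilde O(q)$, and a family of MDPs satisfying Assumption 2 for every $p$, on which every algorithm has worst-case expected regret*
$$\Omega\Big(H\sqrt{DqK}+HK\min\big\{1,\ \zeta\sqrt{D/\log(2T)}\big\}\Big).$$

The constructions are standard, and Appendix B verifies them in this setting. For $p\ge2$, $\log\mathcal N\lesssim d$ and $K\ge d^7H^{10}L$, Theorems 1 and 2, with the trivial bound $HK$, determine the minimax regret up to logarithmic factors.

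## 6 Meta Algorithm for Unknown Misspecification

Algorithm 1 depends on $p$ and $\zeta$ only through $\varepsilon$, so one search adapts to both. Proposition 6 bounds its regret by $R+\rho Hn\varepsilon$ whenever $\varepsilon\ge\varepsilon^*$. Here $\rho$ is a sufficiently large fixed power of $\kappa$, and
$$R=\rho\Big(H\sqrt{d\iota K}+\min\big\{d^4H^6\iota,\sqrt{d\iota H^3K}\big\}\Big).$$

Like Li and Yang, we halve the guess in successive epochs and keep an earlier policy as a fallback. Their test is applied when an epoch ends. We monitor returns after every episode, as in model selection (Wei et al., 2022), which also controls the regret within an epoch whose guess is wrong.

> **Algorithm 2.** Set $\underline V=0$ and let $\widehat\pi$ be arbitrary. For $i=0,1,\dots$, until $K$ episodes have been played:
>
> 1. Start a fresh run of Dyadic-UCB$(n_i,\varepsilon_i)$, with $\varepsilon_i=2^{-i}$ and $n_i=\min\{K,\lceil R/(\rho H\varepsilon_i)\rceil\}$. Let $G_k$ be the observed return of episode $k$.
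> 2. If $\sum_k(\underline V-G_k)>4R$ over the episodes of this epoch so far, stop and play $\widehat\pi$ in all remaining episodes.
> 3. If the epoch finishes and $(\sum_kG_k-R)/n_i>\underline V$, replace $\underline V$ by this number and $\widehat\pi$ by the uniform mixture of the epoch's policies.

**Theorem 3** (Unknown misspecification). *Under the assumptions of Theorem 1, Algorithm 2 attains (6) with probability at least $1-\delta$, without knowing $p$ or $\zeta$.*

The proof is in Appendix C.

## 7 Conclusion

Regression on dyadic increments gives optimal leading terms for value-based RL under locally bounded misspecification, with only a second-moment condition and no knowledge of the error level. Several questions remain. Our algorithm searches over $\mathcal G^H$, whereas that of Li and Yang uses regression and width computations. The lower-order term is probably far from optimal. For $p<2$ we place the best exponent of $d$ only between $1/2$ and $1/p$. We have not addressed their model-based theorem.

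## Appendix A. Analysis of Dyadic-UCB

Fix $n\le K$ and $\varepsilon\ge\varepsilon^*$. In particular, $\varepsilon\ge1/T$. For each $U:\mathcal S\to[0,H]$, fix $\phi[U]\in\mathcal G$ whose error $\xi[U]=\phi[U]-\mathbb BU$ satisfies $\|\xi[U]\|_p\le\varepsilon d^{-1/p}$. These errors, and all members of $\mathcal G-\mathcal G$, are bounded in absolute value by $2H$. Since $\min\{z^2,\tau|z|\}\le\tau^{2-p}|z|^p$, we have
$$\|\xi[U]\|_1\le\varepsilon,\qquad \big\|\min\{\xi[U]^2,\tau|\xi[U]|\}\big\|_1\le\frac{\tau\varepsilon}d\quad\text{for }\tau\ge\varepsilon. \tag{7}$$
Define the comparator $\mathbf f^\circ$ recursively by $f_j^\circ=\phi[U_j^{\mathbf f^\circ}]$. Let $\mathbb E_k$ denote expectation given the history before episode $k$.

Let $\mathcal U$ contain all functions $U_j^{\mathbf f}$ and $(U_j^{\mathbf f})^2/H$ with $j<H$, and all possible functions $J_h$. This class does not depend on the data. By (3), $U_j$ is determined by the functions $Q_i$ with $i\in C(j)$, hence by at most $\kappa^2$ coordinates of $\mathbf f$. Each $J_h$ is determined by four members of $\mathcal G$. Therefore $|\mathcal U|\le3H\mathcal N^{\kappa^2}$.

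We apply Lemma 7 to $O(|\mathcal U|\mathcal N^2H\kappa^2)$ sequences, conditioning on the exploration stage for those in the optimistic stage. For large $C_0$, all these applications succeed with probability at least $1-\delta/(2\kappa)$. We work on that event.

### A.1 Properties of the decomposition

**Lemma 1** (Value of a candidate). *Let $\Delta=\sum_{j=0}^{H-1}c_j|f_j-\mathbb BU_j|$, and let $\Psi_m$ be the optimal $m$-step value for the reward $\Delta$. Then:*

*(a) $|W_m-W_m^*|\le\Psi_m$ pointwise. In particular, $|W_H(s_1)-V^*|\le H\|\Delta\|_1$.*

*(b) $W_H(s_1)-V^{\pi^{\mathbf f}}\le\mathbb E^{\pi^{\mathbf f}}\sum_jc_j\sum_{h\in I_j}|f_j-\mathbb BU_j|(x_h)$.*

*Proof.* Telescoping gives $W_m=\sum_{j\in C(m)}c_jU_j$. By (2),
$$\mathbb BW_m=(1-m/H)\,\mathbb BU_0+\sum_{j\in C(m)}c_j\mathbb BU_j .$$
Consequently,
$$|Q_m-\mathbb BW_{m-1}|\le\sum_{j\in C(m-1)\cup\{0\}}c_j|f_j-\mathbb BU_j|\le\Delta. \tag{8}$$

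(a) Use induction on $m$. By (8), $|Q_m-\mathbb BW_{m-1}^*|\le\Delta+\mathbb P\Psi_{m-1}$, so $|\max_aQ_m-W_m^*|\le\Psi_m$. Also $|W_{m^-}-W_{m^-}^*|\le\Psi_{m^-}\le\Psi_m$. By (1),
$$W_m^*=\mathrm{clip}(W_m^*;W^*_{m^-},W^*_{m^-}+\ell_m).$$
A median changes by at most the largest change in its arguments, which proves the pointwise bound. Finally, $\Psi_H(s_1)=H\|\Delta\|_1$.

(b) Put $m_{H+1}=0$. If $m_h\ge1$, the stopping rule of the while loop gives $W_{m_h}(s_h)\le Q_{m_h}(x_h)$. By (8),
$$W_{m_h}(s_h)\le r(x_h)+\mathbb PW_{m_h-1}(x_h)+\sum_{j:\,h\in I_j}c_j|f_j-\mathbb BU_j|(x_h).$$
The loop preserves values, so $W_{m_1}(s_1)=W_H(s_1)$ and $W_{m_h-1}(s_{h+1})=W_{m_{h+1}}(s_{h+1})$. Take expectations and telescope. Rewards collected after the counter reaches zero are nonnegative. ∎

Write $U_j^*=(W_j^*-W_{j^-}^*)/c_j$ and $U_0^*=0$.

**Lemma 2** (Total variance at one length). *For the policy $\pi$ of any candidate, put $\Lambda_j(\pi)=c_j^2\,\mathbb E^\pi\sum_{h\in I_j}\mathbb VU_j^*(x_h)$. For every power of two $\ell$,*
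$$\sum_{1\le j<H:\ \ell_j=\ell}\Lambda_j(\pi)\le5H\ell .$$

*Proof.* Define $\alpha_j(s,a)=1+W_j^*(s)-\mathbb PW_j^*(s,a)$. It is nonnegative, because $\mathbb PW_j^*(s,a)\le W_{j+1}^*(s)\le W_j^*(s)+1$.

Fix $j$ with $\ell_j=\ell$, and let $F=W_j^*-W_{j^-}^*\in[0,\ell]$. Then $F(s)-\mathbb PF(x)=\alpha_j(x)-\alpha_{j^-}(x)\le\alpha_j(x)$. Hence
$$\mathbb VF(x)=\big[\mathbb PF^2(x)-F(s)^2\big]+\big[F(s)^2-(\mathbb PF(x))^2\big]\le\big[\mathbb PF^2(x)-F(s)^2\big]+2\ell\alpha_j(x).$$
Sum over $h\in I_j$ and take expectations. The bracket contributes $\mathbb E\sum_{h\in I_j}(F(s_{h+1})^2-F(s_h)^2)$, which is at most $\ell^2$ because $I_j$ is an interval. Thus
$$\Lambda_j(\pi)\le\ell^2+2\ell\,\mathbb E\sum_{h\in I_j}\alpha_j(x_h). \tag{9}$$

Let $j_h=\ell\lfloor(m_h-1)_+/\ell\rfloor$, with $m_{H+1}=0$. By (2), $j_h$ is the only index of length $\ell$ that can be active at step $h$. The sequence $j_h$ is nonincreasing, so (1) gives
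$$
\begin{aligned}
\mathbb E\sum_{h=1}^H\alpha_{j_h}(x_h)&=H+\mathbb E\sum_h\big(W^*_{j_h}(s_h)-W^*_{j_h}(s_{h+1})\big)\\
&\le H+\mathbb E\sum_h\big(W^*_{j_h}(s_h)-W^*_{j_{h+1}}(s_{h+1})\big)\le2H .
\end{aligned}
$$
Summing (9) over at most $H/\ell$ indices gives $H\ell+4H\ell$. ∎

### A.2 The exploration stage

In this subsection the exploration stage is run to completion.

**Lemma 3** (Accuracy under all policies). *At the end of the stage, for every $U\in\mathcal U$, we have $\phi[U]\in\mathrm{Conf}(U)$, and every $f\in\mathrm{Conf}(U)$ satisfies $\|f-\mathbb BU\|_1\le\eta$. In particular, $\mathbf f^\circ\in\mathcal C_0$.*

*Proof.* **Step 1: the sign tests.** Fix $f,f'\in\mathcal G$ and $U\in\mathcal U$, and write
$$\phi[U](x_i)-y_i^U=\xi[U](x_i)+\big(\mathbb BU(x_i)-y_i^U\big).$$
The terms in parentheses, multiplied by $\mathrm{sgn}(f-f')(x_i)$, are martingale differences bounded by $H$. Apply Lemma 7(a) to them with $1/\lambda=\sqrt{n_0H^3/\iota}$. The per-episode sums of $|\xi[U]|$ lie in $[0,2H^2]$ and have conditional mean at most $H\varepsilon$. Apply Lemma 7(b) to these. Throughout the stage, we obtain
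$$\Big|\sum_i\mathrm{sgn}(f-f')(x_i)\big(\phi[U](x_i)-y_i^U\big)\Big|\le\beta .$$
Taking $f=\phi[U]$ shows that $\phi[U]\in\mathrm{Conf}(U)$ at all times. Taking $f'=\phi[U]$ and subtracting from the defining test shows that
$$f\in\mathrm{Conf}(U)\ \Longrightarrow\ \sum_i|f-\phi[U]|(x_i)\le2\beta. \tag{10}$$

**Step 2: a lower bound on the value of (4).** Let $g\in\mathcal G-\mathcal G$ satisfy $\sum_i|g(x_i)|\le2\beta$ over the whole stage. Together with $e_0=\phi[0]$ and $e_h=\phi[J_{h+1}]$, it is feasible in every episode.

For a deterministic Markov policy $\pi$, let $J_h^\pi\in[0,H]$ be its value for the reward $|g|/(2H)$. Put $x=(s,\pi_h(s))$. Since $J_h(s)\ge\min\{H,\widetilde Q_h(x)\}$,
$$(J_h^\pi-J_h)_+(s)\le|\xi[J_{h+1}]|(x)+|\xi[0]|(x)+\mathbb P(J_{h+1}^\pi-J_{h+1})_+(x).$$
By (7), each error has expectation at most $H\varepsilon$ at any single step. Unroll the recursion and maximize over $\pi$. The optimum $J_1^k(s_1)$ of (4) in every episode $k$ then satisfies
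$$\|g\|_1\le2J_1^k(s_1)+4H^2\varepsilon. \tag{11}$$

**Step 3: an upper bound.** For the solution of (4) in episode $k$, put
$$Y_k=\sum_h\big(|g^k|+|e_h^k-\phi[J_{h+1}^k]|+|e_0^k-\phi[0]|\big)(x_h^k)\in[0,6H^2].$$
The greedy action satisfies $J_h^k(s_h)\le\max\{0,\widetilde Q_h^k(x_h)\}$. Unrolling as in Step 2 gives $J_1^k(s_1)\le\mathbb E_kY_k+2H^2\varepsilon$.

By (4), (10) and $\min\{z^2,\tau^2\}\le\tau|z|$, Lemma 8 applies to each of the three parts of $Y_k$, with $A=0$ and $B=2\beta$. Combining it with Lemma 7(b),
$$\sum_k\mathbb E_kY_k\le6\big(n_0H\varepsilon+2\kappa d\beta+4dH^2\big)+24H^2\iota .$$
The choice of $n_0$ gives $\beta/n_0\le10/(d^2H)+2H\varepsilon$. Therefore
$$\min_kJ_1^k(s_1)\le\frac{120\kappa+48}{dH}+(8H^2+24\kappa dH)\varepsilon .$$
Since $\kappa\ge3$, (11) yields $\|g\|_1\le\eta-\varepsilon$. Apply this to $g=f-\phi[U]$, using (10) and (7). ∎

**Lemma 4** (Variance estimates). *Let $\pi$ be the policy of any candidate. If $U=U_j^*$, or $U=U_j^{\mathbf f}$ with $\mathbf f\in\mathcal C_0$, then*
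$$\mathbb E^\pi\sum_{h\in I_j}|\mathbb VU-\widehat\sigma_j^2|(x_h)\le\gamma .$$

*Proof.* Fix $\mathbf f\in\mathcal C_0$ and $j\ge1$, with $\Delta$ and $\Psi$ as in Lemma 1. Lemma 3 and (2) give $\|\Delta\|_1\le\kappa\eta$. By Lemma 1(a),
$$|\mathbb VU_j^{\mathbf f}-\mathbb VU_j^*|\le4H\,\mathbb P|U_j^{\mathbf f}-U_j^*|\le\frac{8H^2}{\ell_j}\,\mathbb P\Psi_j .$$
At most $\ell_j$ counter values $m$ make $j$ active, and each occurs at most once in an episode. When $m_h=m$, there remain $H-h\ge m-1\ge j$ steps. Consider the policy that follows $\pi$ through that step and then plays optimally for the reward $\Delta$ for $j$ steps. Its expected total $\Delta$ is at most $H\|\Delta\|_1$, so
$$\mathbb E^\pi\sum_h\mathbf 1\{m_h=m\}\Psi_j(s_{h+1})\le H\kappa\eta .$$
Summing over $m$ gives
$$\mathbb E^\pi\sum_{h\in I_j}|\mathbb VU_j^{\mathbf f}-\mathbb VU_j^*|(x_h)\le8\kappa H^3\eta. \tag{12}$$
This also holds for $j=0$, where both functions vanish.

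Next, $\mathbb V\bar U_j=H(\mathbb B(\bar U_j^2/H)-r)-(\mathbb B\bar U_j-r)^2$. Hence
$$|\widehat\sigma_j^2-\mathbb V\bar U_j|\le H|\bar g_j-\mathbb B(\bar U_j^2/H)|+3H|\bar f_j-\mathbb B\bar U_j|+4H|\bar f_0-r| .$$
By Lemma 3, the expected sum of the right side over an episode is at most $8H^2\eta$. Combine this with (12) for $\mathbf f$ and for $\bar{\mathbf f}$. ∎

### A.3 The optimistic stage

**Lemma 5** (Confidence sets). *In either version of the algorithm, $\mathbf f^\circ$ always survives. For every survivor $\mathbf f$ and all $j$, $v$ and $\tau\in\Theta$, the function $g=f_j-\phi[U_j^{\mathbf f}]$ satisfies*
$$\sum_{i\in Z_{j,v}}\min\{g(x_i)^2,\tau^2\}\le32v\iota+4\tau b .$$

*Proof.* Fix $j,v,\tau$, a function $U\in\{U_j^{\mathbf f}:\mathbf f\in\mathcal C_0\}$, and $w=[f-f']_\tau$ with $f,f'\in\mathcal G$. All sums below run over $Z_{j,v}$ at an arbitrary time.

Lemmas 4 and 7(b), with per-episode range $H^3$, give $\sum_i(\mathbb VU(x_i)-v)_+\le\Gamma$. In the short version this holds because $v\ge H^2$. The martingale differences $w(x_i)(\mathbb BU(x_i)-y_i^U)$ are bounded by $\tau H$. Their conditional variances therefore sum to at most $v\sum_iw(x_i)^2+\tau^2\Gamma$. Lemma 7(a), with $1/\lambda=8v+\tau H+\tau\sqrt{\Gamma/\iota}$, yields
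$$\Big|\sum_iw(x_i)\big(\mathbb BU(x_i)-y_i^U\big)\Big|\le\frac18\sum_iw(x_i)^2+8v\iota+\tau\big(2\sqrt{\Gamma\iota}+H\iota\big).$$

For the bias, use $|w\xi|\le w^2/8+2\min\{\xi^2,\tau|\xi|\}$. By (7) and Lemma 7(b), with per-episode range $2\tau H^2$,
$$\sum_i|w(x_i)\,\xi[U](x_i)|\le\frac18\sum_iw(x_i)^2+\tau\Big(\frac{4nH\varepsilon}d+16H^2\iota\Big).$$
Adding the two bounds gives
$$\Big|\sum_iw(x_i)\big(\phi[U](x_i)-y_i^U\big)\Big|\le\frac14\sum_iw(x_i)^2+8v\iota+\tau b. \tag{13}$$
Thus $\mathbf f^\circ$ satisfies (5). For a survivor, take $U=U_j^{\mathbf f}$ and $w=[g]_\tau$. Since $w^2\le wg$, (5) and (13) imply
$$\sum_iw(x_i)^2\le\sum_iw(x_i)g(x_i)\le\frac12\sum_iw(x_i)^2+16v\iota+2\tau b .$$
Rearranging proves the claim. ∎

### A.4 Proof of Theorem 1

**Proposition 6.** *If $\varepsilon\ge\varepsilon^*$ and $n\le K$, then with probability at least $1-\delta/(2\kappa)$, Dyadic-UCB$(n,\varepsilon)$ has regret at most $R+\rho Hn\varepsilon$.*

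*Proof.* Consider an episode $k$ of the optimistic stage, and define
$$Y_k=\sum_jc_j\sum_{h\in I_j}\big|f_j^k-\phi[U_j^{\mathbf f^k}]\big|(x_h^k).$$
The weights of the active indices sum to at most two, so $Y_k\in[0,4H^2]$. Lemma 1(a), (2), (7) and the survival of $\mathbf f^\circ$ give
$$V^*\le W_H^{\mathbf f^\circ}(s_1)+\kappa H\varepsilon\le W_H^{\mathbf f^k}(s_1)+\kappa H\varepsilon .$$
Lemma 1(b) then gives $V^*-V^{\pi_k}\le\mathbb E_kY_k+2\kappa H\varepsilon$. By Lemma 7(b), the regret of this stage is at most
$$2\sum_kY_k+16H^2\iota+2\kappa nH\varepsilon. \tag{14}$$

Let $\Sigma_j=\sum_vv|Z_{j,v}|$ at the end of the run. By Lemma 5, we may apply Lemma 8 to each $Z_{j,v}$ with $A=32v\iota$ and $B=4b$. Sum over the at most $\kappa$ values of $v$ using Cauchy–Schwarz, and then over $j$ using (2). This gives
$$\sum_kY_k\lesssim\sqrt{d\iota}\sum_jc_j\sqrt{\Sigma_j}+nH\varepsilon+d\sqrt{\Gamma\iota}+dH^2\iota. \tag{15}$$

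**Short version.** Here $\Gamma=0$ and $\Sigma_j\le2nH^3$. The regret is therefore
$$\lesssim\sqrt{d\iota H^3n}+nH\varepsilon+dH^2\iota .$$
If $n\ge dH\iota$, the first term dominates the last. Otherwise the trivial bound $nH$ is already at most the first term.

**Full version.** The exploration stage costs at most $Hn_0\lesssim d^4H^6\iota$, which settles the case $n\le n_0$. Otherwise, use $v_j\le1+2\widehat\sigma_j^2$, Lemma 4 for $U_j^*$, and Lemma 7(b) with range $2H^3$. They give
$$\Sigma_j\le4c_j^{-2}\sum_k\Lambda_j(\pi_k)+2nH+2\Gamma .$$
We have $\Lambda_0=0$. Grouping the other indices by length, Lemma 2 and Cauchy–Schwarz give
$$\sum_j\Big(\sum_k\Lambda_j(\pi_k)\Big)^{1/2}\le\sum_{\ell}\sqrt{\frac H\ell\cdot5nH\ell}\le\kappa H\sqrt{5n}.$$
Hence $\sum_jc_j\sqrt{\Sigma_j}\lesssim H\sqrt n+\sqrt\Gamma$. Finally, $\Gamma\lesssim nH^2/d+ndH^5\varepsilon+H^3\iota$, so
$$d\sqrt{\Gamma\iota}\lesssim H\sqrt{d\iota n}+\sqrt{nH\varepsilon\cdot d^3H^4\iota}+dH^{3/2}\iota\lesssim H\sqrt{d\iota n}+nH\varepsilon+d^3H^4\iota .$$
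Substituting into (14) and (15), the total regret is $\lesssim H\sqrt{d\iota n}+nH\varepsilon+d^4H^6\iota$.

The rule for choosing between the two versions gives the minimum in $R$. ∎

Theorem 1 follows by taking $n=K$ and $\varepsilon=\varepsilon^*$, since $\iota\lesssim L$ and $HK\varepsilon^*\le d^{1/p}HK\zeta+d$. If $d\le K$, the extra $d$ is at most $H\sqrt{dK}$. If $d>K$, the trivial regret bound $HK$ is at most $H\sqrt{dK}$. ∎

## Appendix B. Proof of Theorem 2

We give one family for each term and use whichever gives the larger bound.

**The statistical term.** We embed a multi-task bandit of the type used by Audibert et al. (2014). Let $M=\lfloor D/q\rfloor\ge2$ and $\mu=\frac18\sqrt{M/K}$. Then $q\mu\le1/8$, because $K\ge q^2M$.

The actions and the unknown parameter $\theta$ range over $\{1,\dots,M\}^q$. The state $s_1$ has reward zero. There are two absorbing states $s_+$ and $s_-$, with rewards one and zero. Action $a$ leads from $s_1$ to $s_+$ with probability $\frac14+\mu\,|\{i:a_i=\theta_i\}|$, and otherwise to $s_-$.

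Let $\mathcal F$ contain all backups $\mathbb BU$, for $U:\mathcal S\to[0,H]$, in all these MDPs. There is then no misspecification. A backup is determined by $\theta$, $U(s_+)$ and $U(s_-)$, and is Lipschitz in the last two, so $\log\mathcal N=\widetilde O(q)$. The class is linear in $qM+2$ indicator features with coefficients $O(H)$. Lemma 9 gives $d=\widetilde O(D)$.

Fix a coordinate $i$ and the other coordinates of $\theta$. Let $\mathbb E_u$ refer to $\theta_i=u$, and let $\mathbb E_0$ refer to the MDP in which coordinate $i$ gives no bonus. Let $N_u$ count the episodes whose first action has $a_i=u$.

All probabilities of reaching $s_+$ lie in $[1/4,1/2]$. The relative entropy of the history under $\mathbb E_0$ with respect to that under $\mathbb E_u$ is therefore at most $\frac{16}3\mu^2\mathbb E_0N_u$. The inequalities of Pinsker and Jensen give
$$\frac1M\sum_u\mathbb E_uN_u\le\frac KM+K\sqrt{\frac{8\mu^2K}{3M}}\le\frac{3K}4 .$$
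Each wrong coordinate costs $(H-1)\mu$. Averaged over $\theta$, the regret is at least $(H-1)\mu qK/4=\Omega(H\sqrt{DqK})$.

**The misspecification term.** We follow Du et al. (2020) and Lattimore et al. (2020). Let $N=2T$ and $\nu=2\sqrt{\log N/D}$. Apply Hoeffding's inequality and a union bound to random vectors in $\{\pm D^{-1/2}\}^D$. This yields unit vectors $z_1,\dots,z_N$ with $|\langle z_a,z_{a'}\rangle|\le\nu$ for $a\ne a'$.

Take one state, $N$ actions, and $r_\theta(a)=\frac12+\mu\mathbf 1\{a=\theta\}$, where now $\mu=\min\{1/2,\zeta/\nu\}$. The class
$$\mathcal F=\big\{a\mapsto u+\tfrac12+\mu\langle z_\theta,z_a\rangle:\ u\in[0,H],\ 1\le\theta\le N\big\}$$
takes values in $[0,H+1]$ and approximates every backup uniformly within $\zeta$. It has $d=\widetilde O(D)$ and $\log\mathcal N=\widetilde O(1)$.

Until $\theta$ is played, every observed reward is $1/2$. For uniform $\theta$, the learner therefore never plays it during the $T$ steps with probability at least $1/2$. The expected regret is at least $\mu T/2$. ∎

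## Appendix C. Proof of Theorem 3

We show that the regret is at most $6\kappa R+10\rho HK\varepsilon^*$. This implies (6), as at the end of Appendix A. The claim is trivial if $\varepsilon^*>1$, so assume otherwise.

There are at most $\kappa$ epochs, because $n_i\ge\min\{K,2^i\}$. Call epoch $i$ *valid* if $\varepsilon_i\ge\varepsilon^*$. By Proposition 6, the Azuma–Hoeffding inequality and a union bound, the following statements hold together with probability at least $1-\delta$.

- Each valid epoch, and hence each prefix of it, has regret at most $R+\rho Hn_i\varepsilon_i\le3R$.
- Over every interval of episodes, $|\sum_k(G_k-V^{\pi_k})|\le H\sqrt{2K\iota}\le R$.

The second statement and the update rule give $\underline V\le V^{\widehat\pi}\le V^*$ at all times. In a valid epoch, $\sum_k(\underline V-G_k)\le3R+R$. Thus the test never stops a valid epoch.

Let $i$ be the last valid index, so $\varepsilon_i<2\varepsilon^*$. If no episodes remain after that epoch, the regret is at most $3\kappa R$. Otherwise $n_i\ge R/(\rho H\varepsilon_i)$, and from then on
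$$\underline V\ge V^*-\frac{5R}{n_i}\ge V^*-10\rho H\varepsilon^* .$$
In each later epoch the test ensures $\sum_k(\underline V-G_k)\le4R+H$, including the episode that triggers it. Hence $\sum_k(\underline V-V^{\pi_k})\le6R$. The regret of such an epoch is at most $6R$, plus $10\rho H\varepsilon^*$ per episode. Each fallback episode also costs at most $10\rho H\varepsilon^*$. Summing proves the claim. ∎

## Appendix D. Auxiliary Lemmas

**Lemma 7** (Freedman-type bounds). *Each statement holds, simultaneously for all partial sums, with probability at least $1-2e^{-\iota}$. Here $\mathbb E_i$ conditions on the history before term $i$.*

*(a) For martingale differences with $|X_i|\le B$ and a fixed $0<\lambda\le1/B$,*
$$\Big|\sum_iX_i\Big|\le\lambda\sum_i\mathbb E_iX_i^2+\frac\iota\lambda .$$

*(b) For adapted $Y_i\in[0,B]$, we have $\sum_iY_i\le2\sum_i\mathbb E_iY_i+4B\iota$ and $\sum_i\mathbb E_iY_i\le2\sum_iY_i+4B\iota$.*

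*Proof.* Since $e^z\le1+z+z^2$ for $|z|\le1$, the processes $\exp(\pm\lambda\sum_iX_i-\lambda^2\sum_i\mathbb E_iX_i^2)$ are supermartingales. Ville's inequality gives (a). For (b), take $X_i=Y_i-\mathbb E_iY_i$ and $\lambda=1/(2B)$, and use $\mathbb E_iX_i^2\le B\,\mathbb E_iY_i$. ∎

The next lemma adapts the counting argument of Russo and Van Roy (2013) to truncated squares.

**Lemma 8.** *Let $\varepsilon\ge1/T$ and $A,B\ge0$. Let $x_1,\dots,x_N$ be divided into consecutive episodes of at most $H$ points each. Suppose $g_1,\dots,g_N\in\mathcal F-\mathcal F$ satisfy, for all $t$ and $\tau\in\Theta$,*
$$\sum_{i\text{ in episodes before that of }t}\min\{g_t(x_i)^2,\tau^2\}\le A+B\tau .$$
*Then*
$$\sum_t|g_t(x_t)|\le N\varepsilon+\kappa\big(\sqrt{dAN}+dB\big)+4dH^2 .$$

*Proof.* Fix $\tau\in\Theta$, and let $N_\tau$ count the indices with $|g_t(x_t)|>\tau$. Create $M=\lfloor A/\tau^2+B/\tau\rfloor+H$ empty lists, and process these indices in order.

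The current episode contains at most $H-1$ earlier points, so $\sum_{i<t}\min\{g_t(x_i)^2,\tau^2\}<M\tau^2$. On some list, this truncated sum is less than $\tau^2$. No term on that list is truncated, so $x_t$ is $\tau$-independent of it. Append $x_t$ to that list.

Each list has length at most $d$. Hence $N_\tau\le\min\{N,dM\}$, and
$$\tau N_\tau\le\min\{\tau N,dA/\tau\}+dB+dH\tau\le\sqrt{dAN}+dB+dH\tau .$$
Every $z\in[0,2H]$ satisfies $z\le\varepsilon+\sum_{\tau\in\Theta}\tau\mathbf 1\{z>\tau\}$. Apply this to $z=|g_t(x_t)|$ and sum over $t$, using $|\Theta|\le\kappa$ and $\sum_{\tau\in\Theta}\tau\le4H$. ∎

**Lemma 9** (Russo and Van Roy, 2013). *If $\mathcal F\subseteq\{x\mapsto\langle\theta,\psi(x)\rangle:\theta\in\mathbb R^D,\ \|\theta\|\le S\}$ and $\|\psi(x)\|\le S'$ for all $x$, in the Euclidean norm, then $\dim_E(\mathcal F,\alpha)=O(D\log(2+SS'/\alpha))$.*
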